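\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{result}[theorem]{Result}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cost}{\mathcal{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\supp}{supp}

\title{The Asymptotically Optimal Cost of LCHS Eigenvalue Transformation on the Disc}
\author{Claude}
\date{Autonomous unpublished manuscript}

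\begin{document}
\maketitle

\begin{abstract}
Ni and Ying used Weyl calculus to approximate an analytic function $f(A)$ of a matrix $A=X+\I Y$ by a linear combination of Hamiltonian simulations (LCHS) $e^{-\I(uX+vY)}$. The cost of such a formula is its total weight times its frequency radius. Let $\Lambda_f(\epsilon)$ be the least cost that gives error $\epsilon$ for all $\norm A\le1$. We determine $\limsup_{\epsilon\to0}\Lambda_f(\epsilon)/\ln\frac1\epsilon$ for every $f$ analytic near the closed unit disc, and show that the limit exists when the Taylor coefficients decay regularly. The answer involves two radii given by elliptic integrals. One is the radius of analyticity needed to keep the weight bounded. The local Wiener norm of $f$ at the other is the limiting optimal weight. In particular, the prefactor $3$ in the bound of Ni and Ying can be lowered to $1$, and to no smaller absolute constant. We also prove that, for $n\ge2$ and $\epsilon\le10^{-4}$, every such formula for $A^n$ has weight $\Omega(\sqrt n)$ and cost $\Omega(n^{3/2}\log\frac1\epsilon)$. The cost bound is tight for $\epsilon\le 1/n$, and it separates this form of LCHS polynomially from other eigenvalue transformation methods.
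\end{abstract}

\tableofcontents

\section{Introduction}

A quantum eigenvalue transformation applies a matrix function $f(A)$ to a state. When $A$ is not normal, singular value transformation does not accomplish this. Linear combination of Hamiltonian simulation (LCHS), first developed for $e^{-tA}$ \cite{ALL23,LS25}, instead writes the target as a weighted sum of unitary evolutions.

Ni and Ying \cite{NY26a} extended LCHS to general analytic functions. With $A=X+\I Y$ and $X,Y$ Hermitian, their formulas read
\begin{equation}\label{eq:lchs}
 f(A)\approx\int_{D_R}e^{-\I(uX+vY)}\rd\mu(u,v),
\end{equation}
where $D_R$ is the closed disc of radius $R$ about the origin and $\mu$ is a complex measure. The radius $R$ is the longest simulation time. The weight $\lambda=\norm\mu$, the total variation of $\mu$, is the normalization of the block-encoding. Their product $\Lambda=\lambda R$ is the cost. Suppose that $\norm A\le1$, that $f$ is analytic inside $D_{1+\rho}$, and that $B$ is the local Wiener norm $\norm f_{W(D_{1+\rho})}$, recalled in Section~\ref{sec:prelim}. Then \cite[Theorem 16]{NY26a} reaches error $\epsilon$ with
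\begin{equation}\label{eq:NY}
 \Lambda\le\frac{3B}{\rho}\ln\frac{30B}{\min\{\rho,1\}\,\epsilon}.
\end{equation}
This bound comes with no lower bound, and the numerically optimized formulas in the same paper are considerably cheaper. It also charges for the size of $f$ outside $D_1$, although accuracy is only required inside. This leads to the following question.

\begin{quote}
\textit{For a given $f$, what is the least cost of a formula \eqref{eq:lchs} that is accurate for all contractions, and which properties of $f$ determine it?}
\end{quote}

We answer this question to leading order as $\epsilon\to0$. Throughout, $f=\sum_m f_mz^m$ has radius of convergence $r_f\in(1,\infty]$, except in Section~\ref{sec:window}, where the domain is more general. We write $\lambda_f(R,\epsilon)$ for the least weight at radius $R$ and error $\epsilon$, and $\Lambda_f(\epsilon)=\inf_{R>0}R\lambda_f(R,\epsilon)$.

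\subsection{Main results}

\subsubsection{The optimal weight and cost}

The relevant parameter is the rate $\tau=R^{-1}\ln\frac1\epsilon$. To each rate we attach two radii $1<a(\tau)\le b(\tau)$, which do not depend on $f$. The first solves
\[
 \int_1^{a}\sqrt{\frac{a^2-s^2}{s^2-1}}\rd s=\tau .
\]
The second is a one-parameter maximum of similar integrals, given in \eqref{eq:ab}. For small $\tau$ they satisfy $a(\tau)-1\sim2\tau/\pi$ and $b(\tau)-1\sim\tau$.

\begin{result}[Summary of Theorems \ref{thm:weight} and \ref{thm:cost}]\label{res:1}
If $r_f>b(\tau)$, then $\lambda_f(R,e^{-\tau R})\to\norm f_{W(D_{a(\tau)})}$ as $R\to\infty$. If $r_f<b(\tau)$, this weight grows exponentially along a sequence of radii. Moreover,
\begin{equation}\label{eq:main}
 \limsup_{\epsilon\to0}\frac{\Lambda_f(\epsilon)}{\ln(1/\epsilon)}
 =\cost(f):=\inf_{\tau>0:\ b(\tau)<r_f}\frac{\norm f_{W(D_{a(\tau)})}}{\tau}.
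\end{equation}
The upper limit is a limit whenever $|f_m|^{1/m}$ converges, and in particular for entire $f$.
\end{result}

Thus the Wiener norm on a larger disc is a necessary part of the cost. The lower bounds use only $1\times1$ matrices, while the upper bounds hold for every matrix with numerical range in $D_1$. Noncommutativity therefore has no effect on the constant.

\subsubsection{The best prefactor}

\begin{result}[Summary of Theorem \ref{thm:window} and Corollary \ref{cor:sharp}]\label{res:2}
Under the hypotheses of \eqref{eq:NY}, and for $\epsilon\le B$, a closed-form window gives $\Lambda\le\frac B\rho\ln\frac{2B}\epsilon$. The same bound holds with any compact convex set in place of the unit disc. For the disc, the best coefficient of $B\ln\frac1\epsilon$ is $1/b^{-1}(1+\rho)$, which is asymptotic to $1/\rho$ as $\rho\to0$.
\end{result}

\subsubsection{A polynomial barrier}

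\begin{result}[Summary of Theorem \ref{thm:powers}]\label{res:3}
For $n\ge2$ and $\epsilon\le10^{-4}$, every formula \eqref{eq:lchs} for $z^n$ has weight $\Omega(\sqrt n)$, and
\[
 \Omega\big(n^{3/2}\ln\tfrac1\epsilon\big)\le\Lambda_{z^n}(\epsilon)\le\mathcal O\big(n^{3/2}\ln\tfrac n\epsilon\big).
\]
For $\rho\le\frac12$, the worst cost among functions analytic and bounded by $1$ inside $D_{1+\rho}$ obeys the same two bounds with $1/\rho$ in place of $n$.
\end{result}

These are bounds on formulas of the form \eqref{eq:lchs}, and not on arbitrary quantum algorithms. Indeed, a degree-$n$ polynomial bounded by $1$ on the disc can be block-encoded with $\mathcal O(n)$ queries and constant normalization \cite{GLS26,WLCL26}. No choice of LCHS weights matches this for $z^n$.

\subsection{Related work}

The closest lower bounds concern the exponential. Ni and Ying \cite{NY26b} found the exact trade-off between weight, radius and error for formulas $e^{-A}\approx\int e^{-\I(kX+Y)}\rd\mu(k)$ that hold for all $X\succeq0$ and all $Y$. The optimal cost is asymptotic to $\frac{2e}\pi\ln\frac1\epsilon$, which settles the question about that constant raised in \cite{NY26a}. Apel and Berntson \cite{AB26} obtained the same asymptotic bound for a class of analytic kernels. Like \cite{NY26b}, we use duality and a two-constants estimate. There the dual functions are bounded on a half-plane and are evaluated at one point. Here they are entire functions of two variables, and each Taylor coefficient of $f$ gives its own extremal problem. The constant $2e/\pi$ reappears as a limit of \eqref{eq:main} in Section~\ref{sec:examples}.

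For Hermitian matrices, Fourier approximations of bounded weight were constructed by van Apeldoorn et al.\ \cite{vAGGW20}. Brearley, Howarth and Adcock \cite{BHA26} give formulas that trade weight against the rate of exponential convergence, and they identify functions for which the sup-norm lower bound on the weight is attained with algebraic convergence. Result~\ref{res:1} gives the optimal trade-off for the corresponding problem on the disc.

Several of our tools are classical. The window in Section~\ref{sec:window} is the radial form of van der Maas's limit of the Dolph--Chebyshev window \cite{vdM54}. The majorant in Section~\ref{sec:extremal} is a Schwarz--Christoffel integral of the kind used by Akhiezer and Levin for extremal entire functions; see \cite{EY12}. We show that it is sharp by the standard method of discretizing its Riesz measure. Extrapolation of band-limited functions over a limited distance was studied by Landau \cite{Lan86}, and related elliptic integrals occur in the asymptotics of prolate spheroidal functions \cite{Sle65}.

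\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes the model and lists the facts that we import. Section~\ref{sec:window} constructs the window, and Section~\ref{sec:powers} proves Result~\ref{res:3}. Section~\ref{sec:extremal} defines the two radii and solves a one-variable extremal problem. Section~\ref{sec:optimal} proves Result~\ref{res:1}, completes Result~\ref{res:2}, and gives examples. Section~\ref{sec:discussion} lists open questions. Two elementary calculations are in the appendix.

\section{Preliminaries: formulas, Wiener norms and test functionals}\label{sec:prelim}

We identify $\bx=(x,y)$ with $z=x+\I y$ and write $\xi=(u,v)$ for frequencies. For a finite complex measure $\mu$ on $\RR^2$ and a function $g$ on a compact set $\Omega$, put
\[
 h_\mu(\bx)=\int e^{-\I\xi\cdot\bx}\rd\mu(\xi),\qquad
 \norm g_{W(\Omega)}=\inf\{\norm\mu:\ h_\mu=g\text{ on }\Omega\}.
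\]
This is the local Wiener norm of \cite{NY26a}, with the factor $2\pi$ absorbed into $\mu$. It dominates $\max_\Omega|g|$. When it is finite and $\Omega$ is the closure of an open set, the infimum is attained \cite[Appendix A.2]{NY26a}. We need two more facts from that paper.

\begin{lemma}[{\cite[Theorem 12 and Lemma 5]{NY26a}}]\label{lem:NY}
If $\Omega$ contains the numerical range of $A=X+\I Y$ and $f$ is analytic near $\Omega$, then
\begin{equation}\label{eq:weyl}
 \Big\|f(A)-\int e^{-\I(uX+vY)}\rd\mu\Big\|\le\norm{f-h_\mu}_{W(\Omega)}.
\end{equation}
For $g\in C^2(D_1)$,
\begin{equation}\label{eq:C2}
 \norm g_{W(D_1)}\le31\max_{|\gamma|\le2}\max_{D_1}|\partial^\gamma g|.
\end{equation}
\end{lemma}

We abbreviate $N_f(r)=\norm f_{W(D_r)}=\norm{f(r\,\cdot)}_{W(D_1)}$. This function is nondecreasing. By \eqref{eq:C2}, it is continuous for $r<r_f$, and the Taylor polynomials of $f$ converge to $f$ in $W(D_r)$ for such $r$.

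\begin{definition}
An $\epsilon$-formula for $f$ of radius $R$ is a measure $\mu$ supported in $D_R$ for which the left side of \eqref{eq:weyl} is at most $\epsilon$ for all square matrices with $\norm A\le1$. The infimum of $\norm\mu$ over these measures is $\lambda_f(R,\epsilon)$.
\end{definition}

\begin{remark}
Requiring $\mu$ to be discrete does not change \eqref{eq:main}. By Carath\'eodory's theorem, some measure on $D_R$ with $\mathcal O(K^2)$ atoms and weight at most $\norm\mu$ has the same moments as $\mu$ in degrees below $K$. By Taylor's formula, using it adds at most $2\norm\mu R^K/K!$ to the error. So $\mathcal O(\log^2\frac1\epsilon)$ terms suffice when the weight is bounded and $R=\mathcal O(\log\frac1\epsilon)$.
\end{remark}

For a compactly supported distribution $\phi$, set $\hat\phi(\xi)=\phi(e^{-\I\xi\cdot\bx})$. Expanding the exponential gives
\begin{equation}\label{eq:moments}
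 \hat\phi(u,v)=\sum_{j,l\ge0}\frac{(-\I/2)^{j+l}}{j!\,l!}\,\phi(z^j\bar z^l)\,(u-\I v)^j(u+\I v)^l .
\end{equation}
Taking $A$ to be a scalar shows that an $\epsilon$-formula has $|f-h_\mu|\le\epsilon$ on $D_1$. Hence every measure $\phi$ on $D_1$ satisfies
\begin{equation}\label{eq:test}
 |\phi(f)|\le\norm\mu\max_{D_R}|\hat\phi|+\epsilon\norm\phi .
\end{equation}

An entire function $\Phi$ on $\CC^d$ has \emph{type at most $\rho$} if $|\Phi(\zeta)|\le C_\delta e^{(\rho+\delta)|\zeta|}$ for every $\delta>0$. If it is also bounded on $\RR^d$, the Phragm\'en--Lindel\"of principle on complex lines gives
\begin{equation}\label{eq:PW}
 |\Phi(\xi+\I\eta)|\le e^{\rho|\eta|}\sup_{\RR^d}|\Phi|,\qquad \xi,\eta\in\RR^d.
\end{equation}
By the Paley--Wiener--Schwartz theorem \cite[Theorem 7.3.1]{Hor90}, an entire function satisfying \eqref{eq:PW} is the transform of a distribution supported in the closed ball of radius $\rho$.

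\section{An improved prefactor from an exactly reproducing window}\label{sec:window}

The construction in \cite{NY26a} damps high frequencies with a Gaussian, which has a tail in space as well as in frequency. A radial kernel of compact support has no spatial tail, so it reproduces analytic functions exactly.

\begin{theorem}\label{thm:window}
Let $\Omega$ be compact and convex, and let $\Omega_\rho$ be its closed $\rho$-neighborhood. Suppose that $f$ is analytic in the interior of $\Omega_\rho$ and $\norm f_{W(\Omega_\rho)}\le B$. For each $R>0$ there is a measure $\mu$ on $D_R$ with
\[
 \norm\mu\le B,\qquad \norm{f-h_\mu}_{W(\Omega)}\le B/\cosh(\rho R).
\]
Consequently, any error $\epsilon\le B$ is reached at cost $\frac B\rho\ln\frac{2B}\epsilon$ for all matrices with numerical range in $\Omega$.
\end{theorem}

\begin{proof}
Choose $\nu$ with $h_\nu=f$ on $\Omega_\rho$ and $\norm\nu\le B$. For $0<s\le\rho$, define
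\[
 K_s(u,v)=\frac{\cos\big(s\sqrt{u^2+v^2-R^2}\big)}{\cosh(sR)}.
\]
This is an entire function of type at most $s$ with $K_s(0)=1$. It is bounded by $1$ on $D_R$ and by $1/\cosh(sR)$ on the rest of $\RR^2$. Thus $K_s=\hat\kappa_s$ for a rotation-invariant distribution $\kappa_s$ supported in $D_s$. We have $\kappa_s(1)=1$, and rotation invariance gives $\kappa_s(z^m)=0$ for $m\ge1$.

For $s<\rho$, expanding $f$ in a Taylor series about each point shows that $h_{K_s\nu}=\kappa_s*h_\nu=f$ near $\Omega$. Dominated convergence as $s\to\rho$ gives $h_{K_\rho\nu}=f$ on $\Omega$. Let $\mu$ be the restriction of $K_\rho\nu$ to $D_R$. The discarded part has total variation at most $B/\cosh(\rho R)$. For the last claim, take $R=\rho^{-1}\ln(2B/\epsilon)$ and use \eqref{eq:weyl}.
\end{proof}

\section{The cost of matrix powers}\label{sec:powers}

In this section $c$ and $C$ are positive absolute constants, which may change from line to line. We first show that a single Taylor coefficient forces a large weight. The test measure is a difference of two nearby circles, which cancels the peak of the Bessel function $J_n$ near its turning point.

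\begin{lemma}\label{lem:bessel}
For $n\ge2$ and $k\ge0$,
\[
 |J_n(e^{-1/n}k)-J_n(e^{-2/n}k)|\le Cn^{-1/2}\min\{1,k^2/n^2\}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:bessel}.

\begin{prop}\label{prop:coefficient}
Let $n\ge2$ and $0<\epsilon\le|f_n|/1600$, and put $L=\ln(|f_n|/\epsilon)$. Then, for every $R>0$,
\[
 \lambda_f(R,\epsilon)\ge c\,|f_n|\sqrt n\,\max\{1,(nL/R)^{4/3}\}.
\]
In particular, $\Lambda_f(\epsilon)\ge c\,|f_n|\,n^{3/2}L$.
\end{prop}

\begin{proof}
By scaling we may assume $f_n=1$. Let $\mu$ be an $\epsilon$-formula of radius $R$. Define a measure $\phi_0$ by
\[
 \phi_0(g)=\frac1{2\pi}\int_0^{2\pi}\big[g(e^{-1/n+\I\theta})-g(e^{-2/n+\I\theta})\big]e^{-\I n\theta}\rd\theta .
\]
It is supported in $D_{1-1/(2n)}$, it has $\norm{\phi_0}=2$, and $\phi_0(f)=e^{-1}-e^{-2}>1/5$. The modulus of $\hat\phi_0(\xi)$ is the left side of Lemma~\ref{lem:bessel} with $k=|\xi|$. So \eqref{eq:test} gives $\norm\mu\ge c\sqrt n$.

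Put $S=R/n$ and $y=L/S$. It remains to treat $y\ge y_0$, where $y_0\ge1$ is an absolute constant such that $y^{-1/3}\ln(640y^{4/3})\le\frac12$ for all $y\ge y_0$. Set
\[
 d=\lceil Sy^{2/3}\rceil,\qquad \delta=\frac1{2nd},\qquad P(t)=\frac{1-T_d(1-2t)}{2d^2t},
\]
where $T_d$ is the Chebyshev polynomial. Then $P$ has degree $d-1$, $P(0)=1$, and $0\le tP(t)\le d^{-2}$ on $[0,1]$. All its roots are positive, so its coefficients alternate in sign.

Let $\psi_1$ be $4/(\delta R)^2$ times the difference between the unit mass at $0$ and the uniform probability measure on $|z|=\delta$. Its total variation is $M=32d^2/S^2\ge32$, and $\hat\psi_1(\xi)=4(1-J_0(\delta|\xi|))/(\delta R)^2$. We have $\delta R=S/(2d)\le\frac12$, and $t^2/8\le1-J_0(t)\le t^2/4$ on $[0,1]$. Therefore
\begin{equation}\label{eq:psi1}
 \frac{|\xi|^2}{2R^2}\le\hat\psi_1(\xi)\le1\qquad\text{on }D_R .
\end{equation}
Let $\psi=P(\psi_1)$, with powers taken under convolution. This is a rotation-invariant measure on $D_{1/(2n)}$ with $\psi(1)=1$. Since $T_d(t)\le2^{d-1}t^d$ for $t\ge1$,
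\[
 \norm\psi\le P(-M)\le2(5M)^{d-1}\le2e^{L/2}.
\]
The last step is trivial for $d=1$. For $d\ge2$ it follows from $5M\le640y^{4/3}$ and $d-1\le Ly^{-1/3}$.

Now take $\phi=\phi_0*\psi$, which is supported in $D_1$. The mean value property gives $\phi(f)=\phi_0(f)>1/5$, while $\epsilon\norm\phi\le4\sqrt\epsilon\le1/10$. By Lemma~\ref{lem:bessel} and \eqref{eq:psi1}, on $D_R$ we have
\[
 |\hat\phi|\le Cn^{-1/2}S^2\,\hat\psi_1P(\hat\psi_1)\le Cn^{-1/2}S^2/d^2\le Cn^{-1/2}y^{-4/3}.
\]
So \eqref{eq:test} gives $\norm\mu\ge c\sqrt n\,y^{4/3}$. The bound on $\Lambda_f$ follows from $R=nL/y$ and $\max\{1,y^{4/3}\}\ge y$.
\end{proof}

The matching estimate is a version of Bernstein's dyadic argument for absolutely convergent Fourier series.

\begin{lemma}\label{lem:dyadic}
With $s_j^2=\sum_{2^j\le m<2^{j+1}}|f_m|^2$, we have $\norm f_{W(D_1)}\le|f_0|+C\sum_{j\ge0}2^{j/2}s_j$.
\end{lemma}

\begin{proof}
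Fix a smooth $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $n=2^j$, extend the $j$th block to the plane by $G=\chi(n(|z|-1))\sum_{n\le m<2n}f_mz^m$. Orthogonality on circles gives $\norm G_{L^2}\le Cn^{-1/2}s_j$. The block is harmonic, so $\Delta G$ is supported in $1\le|z|\le1+1/n$. There each derivative costs a factor $Cn$, which gives $\norm{\Delta G}_{L^2}\le Cn^{3/2}s_j$. Cauchy--Schwarz with the weight $1+|\xi|^2/n^2$ now bounds the Wiener norm of $G$ by $Cn\norm{G-n^{-2}\Delta G}_{L^2}\le C\sqrt n\,s_j$. Summing over $j$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:powers}
Let $0<\epsilon\le10^{-4}$. For $n\ge2$, every $\epsilon$-formula for $z^n$ has weight at least $c\sqrt n$, and
\[
 c\,n^{3/2}\ln\tfrac1\epsilon\le\Lambda_{z^n}(\epsilon)\le Cn^{3/2}\ln\tfrac n\epsilon .
\]
For $0<\rho\le\frac12$, with the supremum over all $f$ analytic and bounded by $1$ in $|z|<1+\rho$,
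\[
 c\,\rho^{-3/2}\ln\tfrac1\epsilon\le\sup_f\Lambda_f(\epsilon)\le C\rho^{-3/2}\ln\tfrac1{\rho\epsilon}.
\]
\end{theorem}

\begin{proof}
For the lower bounds, apply Proposition~\ref{prop:coefficient} to $z^n$, and to $(z/(1+\rho))^n$ with $n=\lfloor1/\rho\rfloor$. The latter function has $f_n\ge1/e$.

For the upper bounds, Lemma~\ref{lem:dyadic} gives $N_{z^n}(1+1/n)\le C\sqrt n$. If $|f|\le1$ in $|z|<1+\rho$, then $\sum|f_m|^2(1+\rho)^{2m}\le1$. Since $(1+\rho/2)/(1+\rho)\le e^{-\rho/3}$, the lemma gives
\[
 N_f(1+\rho/2)\le1+C\sum_j2^{j/2}e^{-2^j\rho/3}\le C\rho^{-1/2}.
\]
In both cases Theorem~\ref{thm:window} finishes the proof.
\end{proof}

\begin{remark}
For $\rho\le1$, \cite[Theorem 17]{NY26a} obtains the prefactor $\mathcal O(1/\rho)$ from bounds on $f$, $f'$ and $f''$. The threshold for this is half a derivative. Suppose that $\sum(1+m)^{2s}|f_m|^2(1+\rho)^{2m}\le1$. If $s>\frac12$, Lemma~\ref{lem:dyadic} and Theorem~\ref{thm:window} give the prefactor $\mathcal O_s(1/\rho)$. If $s<\frac12$, a multiple of $z^{\lfloor1/\rho\rfloor}$ in this class needs the prefactor $\Omega_s(\rho^{s-3/2})$ as $\rho\to0$.
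\end{remark}

\section{An extremal problem for functions of exponential type}\label{sec:extremal}

The test functionals that matter at rate $\tau$ have $|\hat\phi|\le1$ on $D_R$ and $|\hat\phi|\lesssim e^{\tau R}$ elsewhere. By \eqref{eq:moments}, the angular mode of $\hat\phi$ that carries $\phi(z^m)$ vanishes to order $m$ at the origin. This section finds how large a function of one variable can be under these constraints.

\subsection{The two radii}

From now on $c$ is a parameter. For $\alpha>1$ and $0\le c\le1$, define
\begin{align}
 H(\alpha,c)&=\int_1^\alpha\sqrt{\frac{(\alpha^2-s^2)(s^2-c^2)}{s^2-1}}\,\frac{\rd s}s,\label{eq:H}\\
 \ln\beta(\alpha,c)&=\ln\alpha-\int_0^1\sqrt{1-t^2}\left(\sqrt{\frac{1-c^2t^2/\alpha^2}{1-c^2t^2}}-1\right)\frac{\rd t}t.\label{eq:beta}
\end{align}
Let $\alpha(\tau,c)$ be the solution of $H(\alpha,c)=\tau$, and set
\begin{equation}\label{eq:ab}
 a(\tau)=\alpha(\tau,0),\qquad b(\tau)=\max_{0\le c\le1}\beta\big(\alpha(\tau,c),c\big).
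\end{equation}

\begin{lemma}\label{lem:radii}
The functions $\alpha(\tau,c)$ and $\beta(\alpha,c)$ are well defined and continuous. Both $a$ and $b$ are increasing homeomorphisms from $(0,\infty)$ onto $(1,\infty)$, and $a\le b$. Furthermore,
\begin{equation}\label{eq:radii}
 \frac\pi2(a-1)\le\tau\le\frac\pi2(a-1)\sqrt{\frac{a+1}2},\qquad b(\tau)\ge e^{\tau/\alpha(\tau,1)},
\end{equation}
where $a=a(\tau)$. Finally, $\alpha(\tau,1)\to1$ as $\tau\to0$, and $a(\tau)/\tau\to0$ as $\tau\to\infty$.
\end{lemma}

The proof is in Appendix~\ref{app:radii}.

\subsection{The majorant and its sharpness}

Fix $\tau>0$ and $0\le c<1$. Write $\alpha=\alpha(\tau,c)$, $\beta=\beta(\alpha,c)$ and $\sigma=\alpha c$. In the upper half-plane, define
\[
 q(\zeta)=\frac1\zeta\sqrt{\frac{(\zeta^2-\alpha^2)(\zeta^2-c^2)}{\zeta^2-1}},\qquad V(\zeta)=\Im\int_1^\zeta q(s)\rd s,
\]
using the branch with $q\to1$ at infinity. Extend $V$ to the real axis by its boundary values, and then by $V(\bar\zeta)=V(\zeta)$. Since $q(-\bar\zeta)=\overline{q(\zeta)}$, the function $V$ is even. Since $q=1+\mathcal O(\zeta^{-2})$, we have $V=|\Im\zeta|+\mathcal O(1)$ at infinity.

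The boundary values of $q$ are positive on $(c,1)$ and $(\alpha,\infty)$. They are positive multiples of $\I$ on $(0,c)$ and $(1,\alpha)$. Let $E=\{x\in\RR:c\le|x|\le1\text{ or }|x|\ge\alpha\}$. By Schwarz reflection, $V$ is harmonic off $E\cup\{0\}$. It is continuous, except at $0$ when $c>0$. On the real axis,
\begin{equation}\label{eq:Vreal}
 V<0\ \ (|x|<c),\qquad V=0\ \ (c\le|x|\le1),\qquad V<\tau\ \ (|x|<\alpha),\qquad V=\tau\ \ (|x|\ge\alpha).
\end{equation}

When $c=0$, integration along the imaginary axis gives
\begin{equation}\label{eq:Vimag}
 V(\I y)=\int_0^{|y|}\sqrt{\frac{\alpha^2+s^2}{1+s^2}}\rd s\le a(\tau)|y| .
\end{equation}
When $c>0$, the function $-\I q$ has a simple pole at $0$ with residue $\sigma$, so $V-\sigma\ln|\zeta|$ is harmonic near $0$. For $0<x<c$, the substitution $s=ct$ gives
\[
 V(x)=-\sigma\int_{x/c}^1\sqrt{1-t^2}\,\sqrt{\frac{1-c^2t^2/\alpha^2}{1-c^2t^2}}\,\frac{\rd t}t .
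\]
Using \eqref{eq:beta} and $\int_y^1\sqrt{1-t^2}\rd t/t=\ln(2/y)-1+o(1)$, we obtain
\begin{equation}\label{eq:Vzero}
 V(\zeta)=\sigma\ln\frac{e\beta|\zeta|}{2\sigma}+o(1)\qquad(\zeta\to0).
\end{equation}

\begin{lemma}\label{lem:majorant}
Let $F$ be entire of type at most $R$, with $|F|\le1$ on $[-1,1]$ and $|F|\le e^{\tau R}$ on $\RR$. If $c>0$, assume also that $F$ vanishes at $0$ to order at least $\sigma R$. Then $|F|\le e^{RV}$ on $\CC$.
\end{lemma}

\begin{proof}
The function $\ln|F|-RV$ is subharmonic on $\CC\setminus(E\cup\{0\})$. It is bounded above near infinity by \eqref{eq:PW}. If $c>0$, it is bounded above near $0$ by \eqref{eq:Vzero}. Its boundary values on $E$ are nonpositive by \eqref{eq:Vreal}. The maximum principle for subharmonic functions that are bounded above permits finitely many exceptional boundary points when the boundary is non-polar \cite[Theorem 3.6.9]{Ran95}. It gives the claim.
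\end{proof}

The next lemma shows that the resulting bound on the leading coefficient at $0$ is attained, up to polynomial factors in the constraints.

\begin{lemma}\label{lem:extremal}
Let $c>0$, and let $m$ be an integer with $R=m/\sigma\ge1$. There is an entire function $G$ with $G(0)=(e\beta/2\sigma)^m$ such that $F(\zeta)=\zeta^mG(\zeta^2)$ has type at most $R$ and
\[
 |F(x)|\le CR^2(1+|x|)\,e^{RV(x)},\qquad x\in\RR .
\]
The constant $C$ depends only on $\tau$ and $c$.
\end{lemma}

\begin{proof}
For $t>0$, put $\omega(t)=\Re q(t)/\pi$. This function vanishes on $(0,c)$, tends to $1/\pi$ at infinity, and satisfies $0\le\omega(t)\le C(1+|t-1|^{-1/2})$. We claim that
\begin{equation}\label{eq:riesz}
 V(\zeta)=\sigma\ln\frac{e\beta|\zeta|}{2\sigma}+\int_0^\infty\ln\Big|1-\frac{\zeta^2}{t^2}\Big|\,\omega(t)\rd t .
\end{equation}
The normal derivative of $V$ jumps by $2\Re q$ across the real axis. Thus both sides are subharmonic with the same distributional Laplacian. The right side minus the left side is therefore harmonic on $\CC$. It is even and bounded above by $C(1+|\zeta|)$, so it is constant. By \eqref{eq:Vzero} the constant is zero.

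For $s>0$, let $t(s)$ be the least $t$ with $R\int_0^t\omega=s$. This nondecreasing map sends Lebesgue measure to $R\omega(t)\rd t$. Define
\[
 G(w)=\Big(\frac{e\beta}{2\sigma}\Big)^m\prod_{j\ge1}\Big(1-\frac w{t(j)^2}\Big).
\]
Since $t(j)\sim\pi j/R$, comparison with the product for $\sinh$ shows that $F$ has type at most $R$.

Fix $x>0$ with $F(x)\ne0$. Let $J$ be the number of integers $j\ge1$ with $t(j)<x$, and put $\ell(s)=\ln|1-x^2/t(s)^2|$. The function $\ell$ is nonincreasing on $(0,J]$ and nondecreasing on $[J+1,\infty)$. Hence $\sum_j\ell(j)\le\int_0^\infty\ell-\int_J^{J+1}\ell$, and \eqref{eq:riesz} gives
\[
 \ln|F(x)|\le RV(x)-\int_J^{J+1}\ell(s)\rd s .
\]
Since $|1-x^2/t^2|\ge\min\{1,|t-x|\}/(1+x)$,
\[
 -\int_J^{J+1}\ell\le\ln(1+x)+2\ln R+R\int_0^\infty\ln^+\frac1{R^2|t-x|}\,\omega(t)\rd t .
\]
With $t=x+y/R^2$, the last term is at most $C\int_{-1}^1\ln\frac1{|y|}\,(1+|y-y_0|^{-1/2})\rd y$, where $y_0=R^2(1-x)$. This is bounded uniformly in $y_0$. The bound for $x<0$ follows by symmetry.
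\end{proof}

\section{The optimal weight and the optimal cost}\label{sec:optimal}

\subsection{Two lower bounds}

We first show that formulas of bounded weight that converge to $f$ at rate $\tau$ on $D_1$ must also reproduce $f$ inside $D_{a(\tau)}$.

\begin{prop}\label{prop:propagation}
Let $\mu_j$ be $\epsilon_j$-formulas for $f$ of radii $R_j\to\infty$. Suppose that $R_j^{-1}\ln(1/\epsilon_j)\to\tau\in(0,\infty)$ and $\norm{\mu_j}\to\lambda<\infty$. Then $r_f\ge a(\tau)$, and $N_f(r)\le\lambda$ for all $r<a(\tau)$.
\end{prop}

\begin{proof}
Along a subsequence, $\mu_j$ converges weak-star to a measure $\mu$ with $\norm\mu\le\lambda$. Then $h_{\mu_j}\to h_\mu$ as distributions, so $h_\mu=f$ on $D_1$. It suffices to show that $h_\mu$ is holomorphic in $|z|<a(\tau)$.

Let $0<\delta<1$, let $\kappa$ be smooth and supported in $D_\delta$, and put $g_j=h_{\mu_j}*\bar\partial\kappa$ and $R_j'=(1-\delta)R_j$. Since $f*\bar\partial\kappa=0$ on $D_{1-\delta}$, there is a constant $C$ such that, for large $j$,
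\[
 |g_j|\le C\ \text{ on }\RR^2,\qquad |g_j|\le C\epsilon_j\le Ce^{-\tau R_j'}\ \text{ on }D_{1-\delta}.
\]
The frequencies of $g_j$ lie in $D_{R_j}$. So for each real unit vector $\be$, the function $\zeta\mapsto C^{-1}e^{\tau R_j'}g_j((1-\delta)\zeta\be)$ satisfies Lemma~\ref{lem:majorant} with $c=0$ and type $R_j'$. By \eqref{eq:Vreal},
\[
 |g_j((1-\delta)x\be)|\le Ce^{-R_j'(\tau-V(x))}\longrightarrow0,\qquad -a(\tau)<x<a(\tau).
\]
Thus $(\bar\partial h_\mu)*\kappa=0$ in $|z|<(1-\delta)a(\tau)$. Letting $\kappa$ run through an approximate identity gives $\bar\partial h_\mu=0$ in $|z|<a(\tau)$.
\end{proof}

The second lower bound comes from Taylor coefficients whose index is proportional to $R$.

\begin{prop}\label{prop:blowup}
Let $\tau>0$ and $0<c<1$, with $\beta$ and $\sigma$ as in Section~\ref{sec:extremal}. For $R\ge1$ and $m=\lceil\sigma R\rceil$,
\[
 |f_m|\beta^m\le CR^3\big(\lambda_f(R,e^{-\tau R})+1\big),
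\]
where $C$ depends only on $\tau$ and $c$.
\end{prop}

\begin{proof}
Take $G$ from Lemma~\ref{lem:extremal} with type $R_0=m/\sigma\in[R,R+1/\sigma]$. Define an entire function $G_1$ by $G_1(\zeta^2)=G(\zeta^2)(\sin\zeta/\zeta)^3$. With $R_1=R_0+3$, put
\[
 \Phi(u,v)=\Big(\frac{u-\I v}{R_1}\Big)^mG_1\Big(\frac{u^2+v^2}{R_1^2}\Big).
\]
This function is entire on $\CC^2$. It has type at most $1$, because $|u^2+v^2|\le|u|^2+|v|^2$. Lemma~\ref{lem:extremal} and \eqref{eq:Vreal} give
\[
 |\Phi|\le CR^2\ \text{ on }D_R,\qquad |\Phi(\xi)|\le CR^2e^{\tau R}(1+|\xi|/R_1)^{-2}\ \text{ on }\RR^2 .
\]
Hence $\Phi=\hat\phi$ for an $L^2$ function $\phi$ supported in $D_1$. By Cauchy--Schwarz and Plancherel, $\norm\phi_{L^1}\le CR^3e^{\tau R}$.

Comparing $\Phi$ with \eqref{eq:moments} shows that $\phi(z^j)=0$ for $j\ne m$. Since $m!\ge(m/e)^m$, it also shows that
\[
 |\phi(z^m)|=m!\Big(\frac{e\beta}{\sigma R_1}\Big)^m\ge\beta^m(R_0/R_1)^m\ge e^{-3\sigma}\beta^m .
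\]
Inserting $\phi$ into \eqref{eq:test} proves the claim.
\end{proof}

\subsection{The matching upper bound}

We now show by duality that there is no third obstruction. Give $C^\infty(D_1)$ the norm $\norm\cdot_{W(D_1)}$, and write $\norm\phi_*$ for the dual norm. If $\norm\phi_*<\infty$, then $\phi$ is a distribution supported in $D_1$ by \eqref{eq:C2}. Its transform has type at most $1$ and is bounded by $\norm\phi_*$ on $\RR^2$.

\begin{lemma}\label{lem:moment}
If $\norm\phi_*\le e^{\tau R}$ and $|\hat\phi|\le1$ on $D_R$, then $|\phi(z^m)|\le31m^2b(\tau)^m$ for all $m\ge1$.
\end{lemma}

\begin{proof}
If $m/R\ge\alpha(\tau,1)$, then $e^{\tau R}\le b(\tau)^m$ by \eqref{eq:radii}, and the claim follows from \eqref{eq:C2}. Otherwise, by continuity, some $c\in(0,1)$ has $\sigma=c\,\alpha(\tau,c)=m/R$. By \eqref{eq:moments},
\[
 F(\zeta)=\frac1{2\pi}\int_0^{2\pi}\hat\phi(R\zeta\cos\theta,R\zeta\sin\theta)\,e^{\I m\theta}\rd\theta
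 =\frac{(-\I R/2)^m\phi(z^m)}{m!}\,\zeta^m+\mathcal O(\zeta^{m+2}).
\]
This function satisfies the hypotheses of Lemma~\ref{lem:majorant}. By \eqref{eq:Vzero}, its coefficient of $\zeta^m$ has modulus at most $(e\beta/2\sigma)^m$. Therefore $|\phi(z^m)|\le m!\,(e/m)^m\beta^m\le e\sqrt m\,b(\tau)^m$.
\end{proof}

\begin{prop}\label{prop:upper}
Suppose that $r_f>b(\tau)$ and $\lambda>N_f(a(\tau))$. For all large $R$ there is a measure $\mu$ on $D_R$ with $\norm\mu\le\lambda$ and $\norm{f-h_\mu}_{W(D_1)}<e^{-\tau R}$.
\end{prop}

\begin{proof}
Since $a(\tau)\le b(\tau)<r_f$, continuity lets us choose $\tau'>\tau$ and $r$ with $a(\tau')<r<r_f$ and $N_f(r)<\lambda$. Suppose that the conclusion fails along a sequence $R\to\infty$.

\textbf{Part 1: Separation.} For each such $R$, the function $f$ lies outside the open convex set
\[
 \{h_\mu+g:\ \supp\mu\subset D_R,\ \norm\mu\le\lambda,\ \norm g_{W(D_1)}<e^{-\tau R}\}\subset C^\infty(D_1).
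\]
The Hahn--Banach theorem gives a nonzero bounded functional $\phi_R$ with
\[
 |\phi_R(f)|\ge\lambda\max_{D_R}|\hat\phi_R|+e^{-\tau R}\norm{\phi_R}_* .
\]
Scale $\phi_R$ so that the right side equals $\lambda$. Then
\begin{equation}\label{eq:dual}
 |\phi_R(f)|\ge\lambda,\qquad \max_{D_R}|\hat\phi_R|\le1,\qquad \norm{\phi_R}_*\le\lambda e^{\tau R}.
\end{equation}

\textbf{Part 2: Polynomials of fixed degree.} Let $\xi\in\RR^2$, let $\be$ be a real unit vector, and put $R'=R-|\xi|$. For large $R$ we have $\lambda e^{\tau R}\le e^{\tau'R'}$, uniformly for $\xi$ in a bounded set. The function $\zeta\mapsto\hat\phi_R(\xi+R'\zeta\be)$ then satisfies Lemma~\ref{lem:majorant} with $c=0$, rate $\tau'$ and type $R'$. By \eqref{eq:Vimag},
\[
 |\hat\phi_R(\xi+\I\eta)|\le e^{a(\tau')|\eta|},\qquad\eta\in\RR^2 .
\]
By Montel's theorem, a subsequence converges locally uniformly on $\CC^2$, and the limit obeys this bound everywhere. So the limit is $\hat\phi$ for a distribution $\phi$ supported in $D_{a(\tau')}$, with $|\hat\phi|\le1$ on $\RR^2$. Derivatives at $0$ converge, so $\phi_R(p)\to\phi(p)$ for every polynomial $p$.

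Suppose that $h_\nu=p$ on $D_r$. If $\kappa$ is a smooth probability density with small enough support, then $\phi*\kappa$ is a smooth function supported in $D_r$, and
\[
 |(\phi*\kappa)(p)|=\Big|\int\hat\phi\,\hat\kappa\rd\nu\Big|\le\norm\nu .
\]
Shrinking the support of $\kappa$ to $0$ and minimizing over $\nu$ gives $|\phi(p)|\le\norm p_{W(D_r)}$.

\textbf{Part 3: The Taylor tail.} Let $p_K$ be the Taylor polynomial of $f$ of degree $K$. Apply Lemma~\ref{lem:moment} to $\phi_R/\max\{1,\lambda\}$. Together with \eqref{eq:dual} and Part 2, this gives
\[
 \lambda\le\norm{p_K}_{W(D_r)}+31\max\{1,\lambda\}\sum_{m>K}m^2|f_m|\,b(\tau)^m .
\]
The series converges because $b(\tau)<r_f$. Letting $K\to\infty$ yields $\lambda\le N_f(r)$, a contradiction.
\end{proof}

\subsection{The main theorems}

\begin{theorem}\label{thm:weight}
Let $r_f>1$ and $\tau>0$.
\begin{enumerate}
\item[(i)] If $r_f>b(\tau)$, then $\lim_{R\to\infty}\lambda_f(R,e^{-\tau R})=\norm f_{W(D_{a(\tau)})}$.
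\item[(ii)] If $r_f<b(\tau)$, then $\limsup_{R\to\infty}R^{-1}\ln\lambda_f(R,e^{-\tau R})>0$. If in addition $|f_m|^{1/m}$ converges, the lower limit is positive too.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i), the upper bound follows from Proposition~\ref{prop:upper} and \eqref{eq:weyl}. The lower bound follows from Proposition~\ref{prop:propagation} and the continuity of $N_f$ at $a(\tau)$. In (ii), continuity in \eqref{eq:ab} gives $c\in(0,1)$ with $\beta>r_f$. Both claims then follow from Proposition~\ref{prop:blowup}, since $\limsup|f_m|^{1/m}=1/r_f$.
\end{proof}

\begin{theorem}\label{thm:cost}
For every $f$ with $r_f>1$, we have $\limsup_{\epsilon\to0}\Lambda_f(\epsilon)/\ln\frac1\epsilon=\cost(f)$, with $\cost(f)$ as in \eqref{eq:main}. The limit exists if $|f_m|^{1/m}$ converges. The constant $\cost(f)$ vanishes exactly when $f$ is affine.
\end{theorem}

\begin{proof}
Write $L=\ln\frac1\epsilon$. Taking $R=L/\tau$ in Theorem~\ref{thm:weight}(i) shows that the upper limit is at most $\cost(f)$. If $f$ is affine, then $N_f(a)=\mathcal O(a)$, so $\cost(f)=0$ by the last claim of Lemma~\ref{lem:radii}, and we are done. Otherwise Proposition~\ref{prop:coefficient} shows that the upper limit, and hence $\cost(f)$, is positive.

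Suppose that for some $K<\cost(f)$ and all small $\epsilon$ there is an $\epsilon$-formula of radius $R_\epsilon$ and weight $\lambda_\epsilon$ with $\lambda_\epsilon R_\epsilon\le KL$. Put $\tau_\epsilon=L/R_\epsilon$, so that
\[
 \lambda_\epsilon\le K\tau_\epsilon .
\]
Proposition~\ref{prop:coefficient} gives $\lambda_\epsilon\ge c_f\max\{1,\tau_\epsilon^{4/3}\}$ for some $c_f>0$ and all small $\epsilon$. Hence $\tau_\epsilon$ stays in a compact subset of $(0,\infty)$. It follows that $\lambda_\epsilon$ is bounded and $R_\epsilon\to\infty$.

Let $\tau=\liminf_{\epsilon\to0}\tau_\epsilon$. Applying Proposition~\ref{prop:propagation} along a subsequence gives $N_f(a(\tau'))\le K\tau$ for all $\tau'<\tau$. If $b(\tau)\le r_f$, every such $\tau'$ is admissible in \eqref{eq:main}. Letting $\tau'\to\tau$ then gives $\cost(f)\le K$, which is false.

Hence $b(\tau)>r_f$, and we can choose $\tau_0<\tau$ with $b(\tau_0)>r_f$. For small $\epsilon$ we have $R_\epsilon\le R:=L/\tau_0$. So $\lambda_f(R,e^{-\tau_0R})\le\lambda_\epsilon$ is bounded for all large $R$. This contradicts Theorem~\ref{thm:weight}(ii).

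If $|f_m|^{1/m}$ converges, the same argument applies along any sequence $\epsilon\to0$, using the second claim of Theorem~\ref{thm:weight}(ii). The lower limit is then also $\cost(f)$.
\end{proof}

\begin{cor}\label{cor:sharp}
We have $b(\tau)\le1+\tau$ for all $\tau>0$, and $b(\tau)-1\sim\tau$ as $\tau\to0$. If $\rho>0$ and $r_f\ge1+\rho$, then $\cost(f)\le N_f(1+2\rho/\pi)/\rho$. Finally,
\[
 \sup\big\{\cost(f):\ r_f\ge1+\rho,\ \norm f_{W(D_{1+\rho})}\le1\big\}=\frac1{b^{-1}(1+\rho)} .
\]
In particular, the factor $3$ in \eqref{eq:NY} cannot be replaced by an absolute constant smaller than $1$.
\end{cor}

\begin{proof}
Suppose that $1+\tau<r<b(\tau)$, and take $f=1/(r-z)$. Theorem~\ref{thm:window} with $\tau<\rho<r-1$ shows that $\lambda_f(R,e^{-\tau R})$ is bounded for large $R$, contrary to Theorem~\ref{thm:weight}(ii). Thus $b(\tau)\le1+\tau$, and Lemma~\ref{lem:radii} supplies the matching lower bound as $\tau\to0$. The bound on $\cost(f)$ follows by letting $\tau\uparrow\rho$ in \eqref{eq:main} and using $a(\tau)\le1+2\tau/\pi$.

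The supremum is at most $1/b^{-1}(1+\rho)$ because $a\le b$. For the reverse inequality, take $f=1+\eta/(r-z)$ with $\eta>0$ and $r>1+\rho$. Since $N_f\ge|f(0)|\ge1$, we have $\cost(f)\ge1/b^{-1}(r)$. Also $N_f(1+\rho)\to1$ as $\eta\to0$. Normalize $f$, let $\eta\to0$, and then let $r\to1+\rho$.
\end{proof}

\subsection{Examples: exponentials and inverse powers}\label{sec:examples}

Suppose that $f(z)=\int_0^\infty e^{tz}\rd\nu(t)$ for $\Re z<r_f$, with $\nu\ge0$. On $D_r$ we have $e^{tz}=e^{tr}e^{-t|x-r|}e^{\I ty}$, and the right side has Wiener norm $e^{tr}$. Together with the sup-norm lower bound, this gives $N_f(r)=f(r)$ for $r<r_f$. So \eqref{eq:main} becomes a minimization in one variable.

For the contraction semigroup $f=e^{t(z-1)}$, we obtain from \eqref{eq:radii} that
\[
 \cost(f)=\min_{a>1}\frac{e^{t(a-1)}}{H(a,0)}\sim\frac{2e}\pi\,t\qquad(t\to\infty).
\]
This agrees with the half-plane constant of \cite{NY26b,AB26}, although here both frequencies are free and the matrices are bounded.

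For $f=(1+\rho-z)^{-p}$ with $p>0$ fixed, substitute $\tau=s\rho$. Lemma~\ref{lem:radii} and Corollary~\ref{cor:sharp} give
\[
 \cost(f)\sim\rho^{-1-p}\min_{0<s\le1}\frac1{s\,(1-2s/\pi)^p}\qquad(\rho\to0).
\]
For the resolvent, $p=1$, the minimum is at $s=\pi/4$ and $\cost(f)\sim8/(\pi\rho^2)$. For $p<\frac\pi2-1$, which includes the inverse square root, the minimum is at the endpoint $s=1$. The constraint $b(\tau)<r_f$ is then active, so both radii affect the answer.

\section{Conclusion and discussion}\label{sec:discussion}

At a fixed convergence rate, LCHS on the disc faces two obstructions. The Taylor tail of $f$ decides whether the weight can stay bounded, and the local Wiener norm on $D_{a(\tau)}$ gives its limiting value. The upper bounds are certified in the norm used by \cite{NY26a}, so optimizing with that certificate loses nothing at leading order. The factor $\sqrt n$ for matrix powers belongs to the representation \eqref{eq:lchs} itself.

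Some questions remain. The formulas that attain $\cost(f)$ come from duality, and we have no closed form for them. Theorem~\ref{thm:weight} does not cover the critical case $r_f=b(\tau)$. The bounds in Theorem~\ref{thm:powers} differ by a logarithm at constant error. For convex sets other than the disc, we prove only the upper bound of Theorem~\ref{thm:window}.

\appendix
\section{Elementary estimates}

\subsection{Proof of Lemma \ref{lem:bessel}}\label{app:bessel}

For $k\le n/2$, use $|J_n(x)|\le(x/2)^n/n!\le(ex/2n)^n$. Each term is at most $(e/4)^{n-2}(ek/2n)^2\le Cn^{-1/2}k^2/n^2$.

For $k\ge6n$, both arguments are at least $2n$. The bound $|J_n(x)|\le\sqrt{2/\pi}\,(x^2-n^2)^{-1/4}$ for $x>n$ \cite[\S13.74]{Wat44} gives $Cn^{-1/2}$ for each term.

For $n/2\le k\le6n$, the arguments are at least $n/(2e)$ and differ by at most $6$. So it suffices to show that $|J_n'(x)|\le Cx^{-1/2}$ uniformly in $n$. We have
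\[
 J_n'(x)=\frac1\pi\int_0^\pi\sin\theta\,\sin(n\theta-x\sin\theta)\rd\theta .
\]
Split each half of $[0,\pi]$ into the intervals on which $2^{-j-1}\le\sin\theta\le2^{-j}$. On such an interval the amplitude is monotone and at most $2^{-j}$, and the phase has second derivative at least $2^{-j-1}x$. By van der Corput's lemma, the interval contributes at most $C2^{-j/2}x^{-1/2}$. Summing over $j\ge0$ completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:radii}}\label{app:radii}

The function $H$ is continuous, strictly increasing in $\alpha$, and decreasing in $c$. Direct integration gives
\[
 H(\alpha,1)=\alpha\arccosh\alpha-\sqrt{\alpha^2-1}.
\]
We also have $\int_1^\alpha\sqrt{(\alpha-s)/(s-1)}\rd s=\frac\pi2(\alpha-1)$, and $1\le\frac{\alpha+s}{s+1}\le\frac{\alpha+1}2$ on $[1,\alpha]$. Hence
\[
 \frac\pi2(\alpha-1)\le H(\alpha,0)\le\frac\pi2(\alpha-1)\sqrt{\frac{\alpha+1}2}.
\]
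It follows that $H(\cdot,c)$ maps $(1,\infty)$ onto $(0,\infty)$. So $\alpha(\tau,c)$ is well defined, continuous and strictly increasing in $\tau$, it is jointly continuous, and it is nondecreasing in $c$. This proves the first part of \eqref{eq:radii} and the limit $\alpha(\tau,1)\to1$. Since $\tau\ge H(a,1)\sim a\ln a$, we also get $a(\tau)/\tau\to0$.

The integrand in \eqref{eq:beta} lies between $0$ and $(1-\sqrt{1-t^2})/t\le1$. Thus $\beta$ is continuous, $\beta\le\alpha$, and $\beta\to1$ as $\alpha\to1$. Differentiation gives
\[
 \alpha\,\partial_\alpha\ln\beta=1-\int_0^1\sqrt{\frac{1-t^2}{1-c^2t^2}}\,\frac{(c/\alpha)^2\,t}{\sqrt{1-c^2t^2/\alpha^2}}\rd t\ \ge\ \sqrt{1-c^2/\alpha^2}>0,
\]
with equality in the first inequality when $c=1$. So $\beta(\alpha(\tau,c),c)$ is strictly increasing in $\tau$ for each $c$. Its maximum $b(\tau)$ is therefore continuous and strictly increasing. Since $\beta(\alpha,0)=\alpha$, we have $a(\tau)\le b(\tau)\le\alpha(\tau,1)$, which gives the range of $b$. Finally, integrating the case $c=1$ gives $\ln\beta(\alpha,1)=H(\alpha,1)/\alpha$. This proves the second part of \eqref{eq:radii}. \qed

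\end{document}
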